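# The mean square error of the truncated Robbins–Monro method and the escape rate of its mean flow

Claude

*Autonomous unpublished manuscript*

In Section 1, Dupač's bound $O(1/n)$ for the Robbins–Monro method on an interval is obtained, under his assumptions, for every gain $a>1/(2M'(\Theta))$. In Sections 2–6 the method is studied in a convex body in $\mathbb R^d$, for a $C^2$ regression function with an inward mean flow and for nondegenerate noise with more than $d+2$ moments. The flow may have unstable cycles and chaotic invariant sets. Under a support condition and a transversality condition, the exact exponent of the mean square error is found. It involves the Lyapunov exponents and the entropy of these sets.

## 0. Introduction and summary

The method of Robbins and Monro [1] seeks a root $\Theta$ of $M(x)=\alpha$ by correcting $x_n$ with $a/n$ times a noisy residual. Building on Chung [2], Dupač [3, Theorem 1] confined $x_n$ to a known interval and proved that $b_n=E(x_n-\Theta)^2=O(1/n)$. His theorem has two restrictions:

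1° the gain must exceed $1/(2K_1)$, where $K_1$ bounds $(M(x)-\alpha)/(x-\Theta)$ from below on the whole interval;

2° a sign condition forces every solution of the mean equation $\dot x=\alpha-M(x)$ to tend to $\Theta$.

The local condition $2aM'(\Theta)>1$ is classical for asymptotic normality [4]. Moment bounds in several dimensions were obtained by Gerencsér [5] for a scheme with resetting. Borkar, Chen, Devraj, Kontoyiannis and Meyn [6] proved convergence of the normalized covariance, even for Markovian noise, when the root is globally asymptotically stable.

Less is known once 2° is dropped. Unstable roots and cycles are avoided with probability one under suitable conditions (Pemantle [7], Benaïm [8]). For gradient methods, Mertikopoulos, Hallak, Kavis and Cevher [9] give the order $1/n$ conditionally on the iterates staying near a minimum. For diffusions with constant small noise, Bakhtin and Chen [10] find polynomial tails for the exit time from a repelling point. These results do not determine the unconditional error.

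Section 1 replaces $K_1$ by $M'(\Theta)$ in 1°, by an elementary argument. The main result, Theorem 2, removes 2° in every dimension. Under the conditions summarized above and stated in Section 2, the mean square distance from a finite set of stable roots is
$$n^{-\min(1,\;2a\lambda,\;a\gamma)+o(1)} .$$
Here $\lambda$ is the least real part of an eigenvalue of $M'$ at those roots. The number $\gamma$ is the infimum of *the sum of the positive Lyapunov exponents minus the entropy*, over the invariant measures on trajectories that are not attracted to those roots.

The lower bound needs no hyperbolicity or transversality. The upper bound needs no support condition, and it covers Axiom A flows with strong transversality. Theorem 2 asks for more smoothness and more moments than [3], so it does not contain Theorem 1.

The quantity $\gamma$ is known as the escape rate of deterministic hyperbolic systems (Bowen and Ruelle [11], Young [12]). Kifer [13] related it to diffusions with constant small noise. The treatment of transversality through bounded solutions of the adjoint equation goes back to Mañé [14] and to Sacker and Sell [15].

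The letters $c,C$ denote positive constants that may change from line to line. We use Chung's lemma [2] in this form: *if $v_n\ge0$ and $v_{n+1}\le(1-c/n)v_n+Cn^{-1-t}$ for large $n$, where $c>t>0$, then $v_n=O(n^{-t})$.*

## 1. The method on an interval

For $x\in[A,B]$ let $H(\cdot\mid x)$ be a distribution with mean $M(x)$, where $M$ is bounded and Borel measurable. Suppose that $M(\Theta)=\alpha$ for some $\Theta\in(A,B)$, and that $(M(x)-\alpha)(x-\Theta)>0$ for $x\ne\Theta$. Starting from $x_1\in[A,B]$, put
$$x_{n+1}=\Pi\Big[x_n+\frac an(\alpha-y_n)\Big].\tag{1}$$
Here $\Pi$ is the nearest-point projection on $[A,B]$, and $y_n$ has the conditional distribution $H(\cdot\mid x_n)$ given the past. The assumptions are those of [3].

*Assumption (I₁):* The variances of the $H(\cdot\mid x)$ are bounded.

*Assumption (II₁):* $K_0(\delta)=\inf_{|x-\Theta|>\delta}|M(x)-\alpha|>0$ for every $\delta>0$.

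*Assumption (III₁):* $M'(\Theta)$ exists and is positive.

**Theorem 1.** *Under (I₁)–(III₁), $b_n=O(1/n)$ whenever $2aM'(\Theta)>1$.*

*Remark.* The condition on $a$ cannot be relaxed. Take $M(x)-\alpha=x-\Theta$, $x_1=\Theta$, $a\le\frac12$, and errors $\pm\sigma$ with $\sigma$ small. Then $|x_n-\Theta|\le\sigma$, so the truncation never acts. Hence $nb_{n+1}\ge(n-1)b_n+a^2\sigma^2/n$, and $nb_n\to\infty$.

*Proof of Theorem 1.* Fix $1<c<2aM'(\Theta)$. Choose $\delta$ with $2a(M(x)-\alpha)/(x-\Theta)\ge c$ for $0<|x-\Theta|\le\delta$, and then $k$ with $akK_0(\delta)\ge c$. Let $V(u)=\cosh ku-1$ for $|u|\le B-A$, continued as an even convex $C^2$ function with bounded second derivative. For $0<|u|\le B-A$,
$$|V'(u)|/V(u)=k\coth(k|u|/2)\ge\max(2/|u|,\,k).$$
Therefore $a(M(x)-\alpha)V'(x-\Theta)\ge cV(x-\Theta)$ on $[A,B]$. Truncation does not increase $V(x-\Theta)$, so Taylor's formula gives
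$$EV(x_{n+1}-\Theta)\le(1-c/n)\,EV(x_n-\Theta)+Cn^{-2}.$$
Chung's lemma and $V(u)\ge k^2u^2/2$ finish the proof. ∎

## 2. The method in a convex body

Let $D\subset\mathbb R^d$ be compact and convex, with nonempty interior. For $x\in D$ let $H(\cdot\mid x)$ be a distribution in $\mathbb R^d$, measurable in $x$, with mean $M(x)$ and covariance matrix $W(x)$. Define $x_n$ by (1), with $\Pi$ the projection on $D$.

*Assumption (I₂):* $W$ is continuous and positive definite on $D$. For some $p>d+2$,
$$\sup_{x\in D}\int|y-M(x)|^p\,dH(y\mid x)<\infty .$$

*Assumption (II₂):* $M$ is $C^2$ near $D$. The flow $\varphi_t$ of $\dot x=\alpha-M(x)$ maps $D$ into its interior for all $t>0$.

*Assumption (III₂):* $S\subset D$ is a nonempty finite set of roots of $M(x)=\alpha$, at which all eigenvalues of $M'$ have positive real parts.

Let $\lambda$ be the least of these real parts, and put $b_n=E\operatorname{dist}(x_n,S)^2$. For $S=\{\Theta\}$ this is the error studied in [3].

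Let $\Gamma$ be the set of points whose whole trajectory, in both time directions, lies in $D$ and does not tend to $S$ as $t\to+\infty$. It is compact and invariant. Define
$$\gamma=\inf_\mu\Big\{\int\sum_{i=1}^d\max(\chi_i,0)\,d\mu-h(\mu)\Big\}.\tag{2}$$
Here $\mu$ runs over the invariant probability measures of the flow on $\Gamma$, the $\chi_i$ are the Lyapunov exponents, and $h(\mu)$ is the entropy of $\varphi_1$. Ruelle's inequality gives $\gamma\ge0$. If $\Gamma$ is empty, $\gamma=\infty$.

The next assumption serves only for lower bounds, and the last one only for upper bounds.

*Assumption (IV₂):* For all large $n$, the distribution of $x_n$ has support $D$. (This holds if every $H(\cdot\mid x)$ has support $\mathbb R^d$.)

*Assumption (V₂):* There are arbitrarily small $\beta>0$ with the following property. For every $x\in\Gamma$, the space $\mathbb R^d$ is spanned by vectors $v$ such that $e^{-\beta t}D\varphi_t(x)v\to0$ either as $t\to+\infty$ or as $t\to-\infty$.

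**Theorem 2.** *Let (I₂)–(III₂) hold, and put $\kappa=\min(1,2a\lambda,a\gamma)$.*

(i) *Under (IV₂), $b_n\ge n^{-\kappa-o(1)}$.*

(ii) *Under (V₂), $b_n\le n^{-\kappa+o(1)}$. If moreover $\gamma>0$, then $x_n$ converges with probability one to a point of $S$.*

(iii) *Under (V₂), if $2a\lambda>1$ and $a\gamma>1$, then*
$$\lim_{n\to\infty}nb_n=\sum_{\Theta\in S}P(x_n\to\Theta)\operatorname{tr}V_\Theta ,$$
*where $V_\Theta$ solves $(aM'(\Theta)-\tfrac12I)V_\Theta+V_\Theta(aM'(\Theta)-\tfrac12I)^T=a^2W(\Theta)$.*

Thus, under all five assumptions, Dupač's conclusion $b_n=O(1/n)$ is true for $a>a^*=\max(1/(2\lambda),1/\gamma)$ and false for $a<a^*$.

*Remark 1.* Assumption (V₂) holds for Axiom A flows with strong transversality. Vectors tangent to the stable manifold of a trajectory, including the flow direction, have bounded forward images. Vectors tangent to the strong unstable manifold decay backwards at a uniform exponential rate. By transversality, these vectors span $\mathbb R^d$. For such flows, $\gamma>0$ exactly when $\Gamma$ contains no attracting basic set [11].

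Assumption (V₂) also holds when $\Gamma$ is a normally hyperbolic manifold of roots, or a normally hyperbolic torus on which the flow is smoothly conjugate to a rotation.

*Remark 2.* The entropy in (2) matters. Suppose $\Gamma$ contains the suspension, with return time $T$, of a horseshoe with $k$ branches and constant expansion $\sigma>k$. Each cycle in it has the unstable exponent $T^{-1}\ln\sigma$, but $\gamma\le T^{-1}\ln(\sigma/k)$. The necessary gain can therefore be arbitrarily larger than any one of these cycles would indicate.

*Remark 3.* Assumption (V₂) cannot simply be deleted from (ii). Consider a plane flow with an attracting figure-eight of homoclinic loops, whose only recurrent points are hyperbolic roots, and let $S$ consist of all stable roots. Then $\gamma>0$. Yet by (IV₂) and Lemma 1 below, $x_n$ stays near the figure-eight for ever with positive probability.

We do not decide whether $b_n=O(1/n)$ at $a=a^*$, and we do not claim that $p>d+2$ is necessary.

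## 3. Comparison with a chain of random maps

From now on (I₂)–(III₂) are in force. Extend $f=a(\alpha-M)$ from a neighbourhood of $D$ to a $C^2$ field with compact support, and extend the flow accordingly. Put
$$F=\varphi_{a\ln2},\qquad X_j=x_{2^j},\qquad r_j=2^{-j/2}.$$
Then $F$ is a $C^2$ diffeomorphism, equal to the identity outside a compact set. Let $L$ be its Lipschitz constant. Fix a compact set $D_0\subset\operatorname{int}D$ whose interior contains $F(D)$, and hence $\Gamma$.

**Lemma 1.** *For $n\le k\le2n$ put $z_k=\varphi_{a\ln(k/n)}(x_n)$.*

(a) *Uniformly in $x_n\in D$,*
$$E(|x_k-z_k|^p\mid x_n)\le Cn^{-p/2},\qquad P\big(\max_k|x_k-z_k|>t\mid x_n\big)\le Ct^{-p}n^{-p/2}.$$

(b) *There is a continuous positive definite matrix function $\Sigma$ on $D$ with the following property. If $n\to\infty$, $k\in\{2n-1,2n\}$, and the given values $x_n$ tend to $x\in\operatorname{int}D$, then the conditional law of $\sqrt n(x_k-z_k)$ tends to $N(0,\Sigma(x))$.*

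*Proof.* Put $w_k=x_k-z_k$. Since $z_{k+1}\in D$, we have $|w_{k+1}|\le|w_k+\eta_k|$, where
$$\eta_k=\frac{f(x_k)-f(z_k)}k-\frac ak\big(y_k-M(x_k)\big)+O(k^{-2}).$$
The function $V(w)=(n^{-1}+|w|^2)^{p/2}$ satisfies
$$V(w+\eta)\le V(w)+V'(w)\eta+C\big(V(w)^{1-2/p}|\eta|^2+|\eta|^p\big).$$
Conditionally on the past, $|E\eta_k|\le CV(w_k)^{1/p}/k$ and $E|\eta_k|^p\le Ck^{-p}$. Since $V^{2/p}\ge1/k$, the conditional mean of $V(w_{k+1})$ is at most $(1+C/k)V(w_k)$. The maximal inequality for nonnegative supermartingales now gives (a).

In (b) the $z_k$ stay away from $\partial D$. So by (a), with probability tending to one, the truncation does not act. On that event
$$w_{k+1}=\Big(I+\frac{f'(z_k)}k\Big)w_k-\frac ak\big(y_k-M(x_k)\big)+O\Big(\frac{|w_k|^2}k+\frac1{k^2}\Big).$$
The remainders contribute $O(1/n)$ in mean. The martingale central limit theorem applies because $p>2$ and $W$ is continuous. It gives (b) with
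$$\Sigma(x)=a^2\int_0^{\ln2}e^{-t}\,\Phi_tW(\varphi_{at}x)\Phi_t^T\,dt,\qquad\Phi_t=D\varphi_{a(\ln2-t)}(\varphi_{at}x).\qquad∎$$

We compare $X_j$ with the chain
$$Y_{j+1}=G_j(Y_j),\qquad G_j(y)=F(y)+r_jR(y)g_j .$$
The $g_j$ are independent with a common density $\psi$. The matrix function $R$ is $C^1$ on $\mathbb R^d$, with $R$, $R^{-1}$ and $R'$ bounded. If $k_x$ is the density of $R(x)g_j$, the transition density is
$$q_j(x,y)=r_j^{-d}\,k_x\big((y-F(x))/r_j\big).$$
Let $Q_j$ be the transition kernel of $Y_j$, killed on leaving $D$. Let $P_j$ be that of $X_j$, killed on leaving $D_0$.

**Lemma 2.** *Let $\varepsilon>0$ and $d<p'<p$. One can choose $\psi$, $R$ and $j_1$ in either of the following ways, the inequalities between measures holding for $x\in D_0$ and $J\ge j\ge j_1$.*

(a) *$\psi(u)\le C(1+|u|)^{-p'}$, and*
$$P_j\cdots P_{J-1}Q_J(x,\cdot)\le2^{\varepsilon(J-j)}\,Q_j\cdots Q_J(x,\cdot).$$

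(b) *$\psi$ is Lipschitz with compact support, $k_x(u)\ge c$ for $|u|\le L+1$, and*
$$P_j\cdots P_{J-1}Q_J(x,\cdot)\ge2^{-\varepsilon(J-j)}\,Q_j\cdots Q_J(x,\cdot).$$

*Proof.* By backward induction on $j$, it suffices to treat $J=j+1$. We take for $R$ a sufficiently fine mollification of $\Sigma(\Pi x)^{1/2}$. Let $\nu_x$ be the density of $N(0,\Sigma(x))$, and put $\zeta=(X_{j+1}-F(x))/r_j$.

Consider a family of functions $\theta$ that is equicontinuous on compact sets and bounded by $C(1+|u|)^{p'}$. By Lemma 1, compactness and $p'<p$,
$$E\big[\theta(\zeta);\,X_{j+1}\in D_0\mid X_j=x\big]-\int_{F(x)+r_ju\in D}\theta(u)\nu_x(u)\,du\to0\tag{3}$$
as $j\to\infty$, uniformly in $\theta$ and in $x\in D_0$. The two restrictions in (3) exclude only values of modulus at least $c/r_j$. Whenever the integral is bounded below by a positive constant, the ratio of the two terms tends uniformly to one.

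(a) Mix the standard normal density, with weight $1-\varepsilon'$, and the density proportional to $(1+|u|^2)^{-p'/2}$, with weight $\varepsilon'$. Call the result $\psi$. For a fine enough mollification, $\nu_x\le k_x/(1-\varepsilon')$ on $D_0$.

We have $\psi(u)\asymp(1+|u|)^{-p'}$ and $|\nabla\psi(u)|\le C\psi(u)/(1+|u|)$. Hence
$$|\nabla_x\ln q_j(x,y)|\le C/r_j,\qquad q_j(x',y)\le C\big(1+|x'-x|/r_j\big)^{p'}q_j(x,y).$$
So (3) applies to the functions
$$\theta(u)=q_{j+1}(F(x)+r_ju,\,y)\big/q_{j+1}(F(x),y),$$
and $\theta(u)\ge e^{-C|u|}$ bounds the integral below. For all $y$ we obtain
$$\int P_j(x,dw)\,q_{j+1}(w,y)\le\frac{1+o(1)}{1-\varepsilon'}\int Q_j(x,dw)\,q_{j+1}(w,y).$$
A small $\varepsilon'$ gives (a).

(b) Let $\psi$ be the standard normal density, cut off smoothly outside a large ball and normalized. For a large ball and a fine mollification, $k_x\le(1+\varepsilon')\nu_x$ on $D_0$, and $k_x(u)\ge c$ for $|u|\le L+1$.

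The functions $\theta(u)=r_{j+1}^d\,q_{j+1}(F(x)+r_ju,y)$ are uniformly bounded and uniformly Lipschitz. Define $u_1$ by $F(F(x)+r_ju_1)=y$. Then $\theta(u_1)\ge c$, and $\theta$ vanishes outside a ball of fixed radius about $u_1$.

If $\int Q_j(x,dw)q_{j+1}(w,y)=0$, there is nothing to prove. Otherwise $|u_1|\le C$, so the integral in (3) is bounded below. Then (3) and $\nu_x\ge k_x/(1+\varepsilon')$ give (b). ∎

## 4. An upper bound for the probability of being trapped

In Sections 4 and 5, logarithms, entropies and Lyapunov exponents are taken to base 2.

Averaging an $F^N$-invariant measure along the flow changes neither its entropy nor its mean exponents. Both are also integrals over the ergodic decomposition. Hence the infimum (2), formed for $F^N$ over its invariant or its ergodic measures on $\Gamma$, equals $Na\gamma$. Put
$$\ell_N(z)=\log\max_{0\le m\le d}\big\|\wedge^mDF^N(z)\big\|.$$
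This is the sum of the positive parts of the logarithms of the singular values of $DF^N(z)$. The sequence $\ell_N$ is subadditive along trajectories. For every invariant measure, $\ell_N/N$ tends to $\sum\max(\chi_i,0)$ almost everywhere and in mean.

Let $U$ be a union of small ellipsoids about the points of $S$, given by quadratic Lyapunov functions. Thus $\varphi_t(\bar U)\subset U$ for $t>0$, and $U$ is attracted to $S$. Put $K=D\setminus U$. The two-sided $F$-trajectories in $K$ are exactly those in $\Gamma$.

**Lemma 3.** *Assume (V₂), and let $\rho<a\gamma$. There are $\delta,C>0$ with the following property. For any $C^1$ maps $G_j$ with $|G_j-F|+\|G_j'-F'\|\le\delta$ everywhere, the points $y_0$ whose trajectory $y_{j+1}=G_j(y_j)$ lies in $K$ for $0\le j\le J$ form a set of volume at most $C2^{-\rho J}$.*

*Proof.* If $\Gamma$ is empty, compactness shows that the set is empty for small $\delta$ and large $J$. Otherwise fix $\varepsilon>0$, and choose $\beta<\varepsilon$ such that $\beta/a$ has the property in (V₂).

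1° *A uniformly surjective operator.* For matrices $B=(B_0,\dots,B_{J-1})$ define
$$\mathcal L_B(w_0,\dots,w_J)=(w_{j+1}-B_jw_j)_{0\le j<J}.$$
Its transpose is $(\mathcal L_B^T\omega)_j=\omega_{j-1}-B_j^T\omega_j$ for $0\le j\le J$, where $\omega_{-1}=\omega_J=0$. We claim that there are $c_0,\eta_0>0$, independent of $J$, such that
$$\mathcal L_B\mathcal L_B^T\ge c_0^2I\tag{4}$$
whenever $\|B_j-2^{-\beta}F'(z_j)\|\le\eta_0$ for points $z_j\in\Gamma$ with $|z_{j+1}-F(z_j)|\le\eta_0$.

We first prove $\|\mathcal L_B^T\omega\|_\infty\ge c\|\omega\|_\infty$. If this fails, there is a sequence of examples with $\eta_0\to0$, $\|\omega\|_\infty=1$ and $\|\mathcal L_B^T\omega\|_\infty\to0$. The $B_j$ and their inverses are bounded, and $\omega$ vanishes at both ends. So the index at which $|\omega_j|=1$ moves infinitely far from both ends.

Centre at that index and pass to a limit. We obtain a trajectory $(z_j)_{j\in\mathbb Z}$ in $\Gamma$ and a bounded nonzero solution of $\omega_{j-1}=B_j^T\omega_j$, with $B_j=2^{-\beta}F'(z_j)$. For every solution of $v_{j+1}=B_jv_j$, the product $\langle\omega_{j-1},v_j\rangle$ is constant. It is therefore zero if $v_j\to0$ in either time direction. By (V₂), $\omega=0$, a contradiction.

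Now apply this bound to the sequence $\vartheta^{|j-i|}\omega_j$, where $\vartheta<1$ and $\vartheta^{-1}-1\le c/2$. It gives
$$|\omega_i|\le(2/c)\max_j\vartheta^{|j-i|}\,|(\mathcal L_B^T\omega)_j|.$$
Squaring and summing over $i$ proves (4).

2° *A determinant.* Put $\Phi_0=I$ and $\Phi_j=B_{j-1}\cdots B_0$. Let $\Phi$ be the block column $(\Phi_1;\dots;\Phi_J)$. Then $\mathcal L_B$ is a unit triangular matrix times $(-\Phi\ \ I)$. Since $\det(I+\Phi\Phi^T)=\det(I+\Phi^T\Phi)$,
$$\Delta(B)^2:=\det\sum_{j=0}^J\Phi_j^T\Phi_j=\det(\mathcal L_B\mathcal L_B^T).\tag{5}$$

3° *Coding the trajectories.* We shall take $N$ large and then $\eta$ small. The variational principle [16, Theorem 9.10] identifies the topological pressure of a continuous function with the supremum of entropy plus integral. By subadditivity, the pressure of $-\ell_N$ for $F^N|_\Gamma$ is therefore at most $-Na\gamma$.

By the definition of pressure through spanning sets, there are a multiple $T$ of $N$ and a finite set $Z\subset\Gamma$ with two properties. Every trajectory in $\Gamma$ stays within $\eta$ of the trajectory of some $z\in Z$ at the times $0,\dots,T$. Moreover,
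$$\sum_{z\in Z}2^{-\Psi(z)}\le2^{-(a\gamma-\varepsilon)T},\qquad\Psi(z)=\sum_{0\le i<T/N}\ell_N(F^{iN}z).\tag{6}$$

By compactness there are $T'$ and $\delta\le\eta$ such that the following holds. A segment of length $T$ of a $G$-trajectory is within $\eta$ of a trajectory in $\Gamma$, provided the $G$-trajectory lies in $K$ during this segment and for $T'$ steps before and after it.

For small $\delta$ the $G_j$ are uniformly bi-Lipschitz. Discarding a bounded number of steps at both ends therefore costs only a constant factor in volume. So we may take $J=kT$, and it suffices to sum, over all words $(z^1,\dots,z^k)\in Z^k$, the volumes of the sets
$$\mathcal E=\{y_0:\ |y_j-\bar z_j|\le2\eta\ \text{ for }0\le j<J\}.$$
Here $\bar z$ is the concatenation of the segments $z^i,Fz^i,\dots,F^{T-1}z^i$.

4° *The volume of $\mathcal E$.* Let $\mathcal E$ be nonempty and $y_0\in\mathcal E$. Put $\bar B_j=2^{-\beta}F'(\bar z_j)$ and $B_j=2^{-\beta}G_j'(y_j)$. Then $\|B_j-\bar B_j\|\le C\eta$, and (4) holds for both sequences when $\eta$ is small.

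Let $\mathcal A=\mathcal L_B\mathcal L_B^T$. Let $\mathcal A'$ be the block diagonal part of $\mathcal L_{\bar B}\mathcal L_{\bar B}^T$, with blocks of $N$ consecutive times. Both matrices are at least $c_0^2I$. Their difference has trace norm at most $C(\eta+1/N)J$. Differentiating along the segment between them gives
$$|\log\det\mathcal A-\log\det\mathcal A'|\le C(\eta+1/N)J,$$
where $C$ does not depend on $N$ or $\eta$.

Each block of $\mathcal A'$ belongs to a true trajectory segment $z,\dots,F^{N-1}z$. By (5), its determinant is at least $\det(I+\Phi_N^T\Phi_N)$, with $\Phi_N=2^{-\beta N}DF^N(z)$. This is at least $2^{2(\ell_N(z)-d\beta N)}$. For large $N$ and small $\eta$ we conclude that
$$\log\Delta(B)\ge\sum_i\Psi(z^i)-(d+1)\varepsilon J.\tag{7}$$

Let $\pi$ be the orthogonal projection on the $d$-dimensional space $\ker\mathcal L_{\bar B}$. For two points of $\mathcal E$, the sequence $w_j=2^{-\beta j}(y_j-y_j')$ satisfies $\|\mathcal L_{\bar B}w\|\le C\eta\|w\|$. By (4), $\|\pi w\|\ge\frac12\|w\|$ when $\eta$ is small. The same holds for the tangent sequences $w_j=\Phi_jv$.

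Consequently the map
$$y_0\mapsto\pi\big((2^{-\beta j}y_j)_{0\le j\le J}\big)$$
is injective on $\mathcal E$, and its Jacobian there is at least $2^{-d}\Delta(B)$. The image of $\mathcal E$ lies in a ball whose radius does not depend on $J$. By (7) and the change of variables formula,
$$\operatorname{vol}\mathcal E\le C\,2^{-\sum_i\Psi(z^i)+(d+1)\varepsilon J}.$$
By (6), the sum over all words is at most $C2^{-(a\gamma-(d+2)\varepsilon)J}$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Lemma 4.** *Assume (V₂), and let $0<\rho<\min(a\gamma,(p-d)/2)$. Then for every $t>0$,*
$$P(\operatorname{dist}(x_n,S)>t)=O(n^{-\rho}).$$

*Proof.* Choose $p'<p$ and $\rho'$ with $\rho<\rho'<\min(a\gamma,(p'-d)/2)$. Take the chain of Lemma 2(a), with $\varepsilon=\rho'-\rho$.

Call step $i$ *large* if $r_i|g_i|>\delta'$. Here $\delta'$ is so small that, at all other steps, $G_i$ maps $U$ into $U$ and meets the condition of Lemma 3 for $\rho'$.

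Start the chain at $Y_j=x$. Let $i$ be its last large step in $(j,J]$, and put $i=j$ if there is none. Given the past, the density of $Y_{i+1}$ on the event that step $i$ is large is at most $Cr_i^{p'-d}$. The density of $Y_{j+1}$ is at most $Cr_j^{-d}$.

If the chain survives and ends in $K$, then $Y_{i+1},\dots,Y_{J+1}$ all lie in $K$. The later maps are independent of $Y_{i+1}$, so Lemma 3 gives
$$Q_j\cdots Q_J(x,K)\le Cr_j^{-d}2^{-\rho'(J-j)}+C\sum_{i>j}r_i^{p'-d}2^{-\rho'(J-i)}\le Cr_j^{-d}2^{-\rho'(J-j)}.$$

Let $U_1$ be an open neighbourhood of $F^{-1}(\bar U)$. For large $J$ we have $Q_J(\cdot,K)\ge\frac12$ on $D_0\setminus U_1$. Lemma 2(a) now yields
$$P_j\cdots P_{J-1}(x,D_0\setminus U_1)\le Cr_j^{-d}2^{-\rho(J-j)}\qquad(x\in D_0,\ j\ge j_1).$$
By Lemma 1(a), $P(X_i\notin D_0)\le Cr_i^p$. Splitting according to the last $i\in[j_1,J]$ with $X_i\notin D_0$, if there is one, we get
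$$P(X_J\notin U_1)\le C2^{-\rho J}+C\sum_{i\le J}r_i^{p-d}2^{-\rho(J-i)}\le C2^{-\rho J}.$$
The neighbourhoods $U$ and $U_1$ of $S$ can be arbitrarily small. Lemma 1(a) extends the bound to $2^J\le n\le2^{J+1}$. ∎

## 5. A lower bound for the probability of being trapped

Assumption (V₂) is not used in this section.

**Lemma 5.** *Assume (IV₂), and let $\Gamma$ be nonempty. Then for every $t>0$,*
$$P(\operatorname{dist}(x_n,\Gamma)\le t)\ge n^{-a\gamma-o(1)}.$$

*Proof.* Fix $\varepsilon>0$. Choose an $F$-ergodic measure $\mu$ on $\Gamma$ with $\Lambda-h\le a\gamma+\varepsilon$. Here $h$ is its entropy and $\Lambda$ is the sum of its positive exponents. Let $m$ be the number of those exponents.

Take the chain of Lemma 2(b). Start it at a large time $j_1$ from the law of $X_{j_1}$ restricted to $D_0$. For a small $\tau\in(0,1)$ and a large $J$, put
$$j_0=\lfloor\tau J\rfloor,\qquad l=J-j_0,\qquad r=r_{j_0},\qquad s=\tau/8 .$$

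1° *The density at time $j_0$.* By (IV₂), the continuous density of $Y_{j_1+1}$ is positive on the closed $r_{j_1+1}$-neighbourhood of $\Gamma$. If $z\in\Gamma$, $|x-F^{-1}z|\le r_j$ and $|y-z|\le r_{j+1}$, then $q_j(x,y)\ge cr_j^{-d}$. By induction, the density of $Y_{j_0}$ is at least $2^{-C_1j_0}$ on the $r$-neighbourhood of $\Gamma$. The constant $C_1$ does not depend on $\tau$ or $J$.

2° *Typical trajectories.* Write $z_i=F^iz$. Let $\pi_i^u$ and $\pi_i^c$ be the complementary Oseledets projections at $z_i$ belonging to the positive and to the nonpositive exponents. Choose $N$ with $\int\ell_N\,d\mu<(\Lambda+\varepsilon)N$.

We use Oseledets' theorem, including the subexponential behaviour of the angles [17], and Birkhoff's theorem for $F^N$. They give a set $\Gamma_0$ of positive measure and a constant $C_0$ such that, for $z\in\Gamma_0$,
$$\|DF^{j-i}(z_i)\pi_i^c\|\le C_02^{sj}\quad(0\le i\le j),\qquad\|DF^{j-i}(z_i)\pi_i^u\|\le C_02^{si}\quad(0\le j\le i),\tag{8}$$
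$$\sum_{i<k}\ell_N(z_{iN})\le C_0+(\Lambda+\varepsilon)kN\quad(k\ge1).\tag{9}$$

Katok's entropy formula [18, Theorem 1.1] gives an $\eta>0$ with the following property. For all large $l$, the set $\Gamma_0$ contains at least $2^{(h-\varepsilon)l}$ points whose trajectories are pairwise $\eta$-separated at some time in $[0,l]$.

3° *Following one trajectory.* For a small constant $\delta>0$, consider the event
$$\sup_y|G_{j_0+i}(y)-F(y)|\le\delta r2^{-i/4}\quad\text{for all }i\ge0 .\tag{10}$$
It is independent of $Y_{j_0}$. Its probability is positive and does not depend on $J$, because the $g_j$ are bounded and have positive density near zero.

Fix maps satisfying (10), and write $y_{i+1}=G_{j_0+i}(y_i)$. For $z\in\Gamma_0$ let
$$\mathcal E_z=\{y_0:\ |y_i-z_i|\le r2^{si}\ \text{ for }0\le i\le l\}.$$
Put $e_i(w)=G_{j_0+i}(z_i+w)-z_{i+1}-F'(z_i)w$, so that $|e_i(w)|\le\delta r2^{-i/4}+C|w|^2$.

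Take $v$ in the range of $\pi_0^c$ with $|v|\le\delta r$, and $u$ in the range of $\pi_l^u$ with $|u|\le\delta r2^{-sl}$. Consider the Lyapunov–Perron equations, for $0\le j\le l$,
$$w_j=DF^j(z)v+DF^{j-l}(z_l)u+\sum_{i=1}^jDF^{j-i}(z_i)\pi_i^ce_{i-1}(w_{i-1})-\sum_{i=j+1}^lDF^{j-i}(z_i)\pi_i^ue_{i-1}(w_{i-1}).$$
If $|w_i|\le r2^{si}$ for all $i$, then by (8) the right side has modulus at most
$$r2^{sj}\big(C\delta+Clr2^{3sl}\big).$$
Since $lr2^{3sl}\to0$, this is at most $r2^{sj}$ for small $\delta$ and large $J$. Brouwer's theorem gives a solution.

This solution satisfies $w_{j+1}=F'(z_j)w_j+e_j(w_j)$, $\pi_0^cw_0=v$ and $\pi_l^uw_l=u$. Thus $y_j=z_j+w_j$ is a trajectory starting in $\mathcal E_z$.

For fixed $v$, therefore, the map $y_0\mapsto\pi_l^u(y_l-z_l)$ sends the section $\mathcal E_z\cap\{\pi_0^c(y_0-z)=v\}$ onto a set containing an $m$-dimensional ball of radius $\delta r2^{-sl}$.

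On $\mathcal E_z$, the matrices $G_{j_0+i}'(y_i)$ differ from $F'(z_i)$ by $o(1)$, uniformly. Group them in blocks of length $N$. By (8) and (9), the $m$-dimensional Jacobian of our map is at most $C2^{(ms+\Lambda+2\varepsilon)l}$.

Apply the area formula on each section and integrate over $v$. The angle between the two subspaces at $z$ is bounded below by (8). We obtain
$$\operatorname{vol}\mathcal E_z\ge c\,r^d\,2^{-(2ds+\Lambda+2\varepsilon)l}\ge c\,2^{-(\Lambda+2\varepsilon+d\tau)J}.$$
This also holds for $m=0$, when each section is a point.

4° *Summing over trajectories.* Since $r2^{sl}\to0$, the sets $\mathcal E_z$ belonging to the separated points of 2° are disjoint for large $J$. They lie in the $r$-neighbourhood of $\Gamma$, and their trajectories stay within $o(1)$ of $\Gamma$.

Combine 1°, 2° and 3°, and take $\tau$ small. For large $J$, the chain survives and $Y_J$ is within $o(1)$ of $\Gamma$ with probability at least $2^{-(a\gamma+5\varepsilon)J}$.

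One step of the chain moves $x$ to within $Cr_{J-1}$ of $F(x)$, and $F^{-1}\Gamma=\Gamma$. So by Lemma 2(b), $X_{J-1}$ is within $o(1)$ of $\Gamma$ with probability at least $2^{-(a\gamma+6\varepsilon)J}$.

On this event, by Lemma 1(a), all $x_n$ with $2^{J-1}\le n\le2^J$ are within $t$ of $\Gamma$ with conditional probability at least $\frac12$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## 6. Proof of Theorem 2

*Part (i).* We prove three lower bounds.

1° If $\Gamma$ is nonempty, it has positive distance from $S$. Lemma 5 gives $b_n\ge n^{-a\gamma-o(1)}$.

2° By Lemma 1(a), $P(x_{\lceil n/2\rceil}\in D_0)\to1$. By Lemma 1(b), for a small $c>0$ and large $n$, the point $x_n$ lies outside the $cn^{-1/2}$-neighbourhood of $S$ with probability at least $\frac12$. Hence $b_n\ge c/n$.

3° Suppose $a\lambda<\frac12$, and let $\lambda$ be attained at $\Theta\in S$. Choose $a\lambda<\sigma<\sigma'<\frac12$ so that $T=2^\sigma F'(\Theta)$ has no eigenvalue of modulus one. Then $T$ has an expanding direction.

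Let $\mathcal Q$ be the difference of the squared adapted Euclidean norms on the expanding and contracting subspaces of $T$. It takes positive values, and $\mathcal Q(Tw)\ge\mathcal Q(w)+c|w|^2$. Consequently, for all $x$ in a small ellipsoid $U_\Theta$ as in Section 4, and for all $e$,
$$4^\sigma\mathcal Q(F(x)+e-\Theta)\ge\mathcal Q(x-\Theta)-C|e|^2 .$$

Fix a nonempty open set $O\subset U_\Theta$ on which $\mathcal Q(x-\Theta)\ge c_1>0$. For large $j_1$, (IV₂) and Lemma 1(a) show that the following event has positive probability: $X_{j_1}\in O$, and in every block $[2^j,2^{j+1}]$ with $j\ge j_1$ the deviation from the flow is at most $2^{-\sigma'j}$.

On this event the $X_j$ remain in $U_\Theta$, and for $J\ge j_1$,
$$4^{\sigma J}\mathcal Q(X_J-\Theta)\ge4^{\sigma j_1}c_1-C\sum_{j\ge j_1}4^{(\sigma-\sigma')j}\ge1 .$$
Thus $|X_J-\Theta|\ge c2^{-\sigma J}$. The flow is bi-Lipschitz over a block and $\sigma'>\sigma$, so $\operatorname{dist}(x_n,S)\ge cn^{-\sigma}$ for large $n$. Letting $\sigma\downarrow a\lambda$ gives $b_n\ge n^{-2a\lambda-o(1)}$.

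*Part (ii).* If $\gamma=0$, it is enough that $D$ is bounded. Let $\gamma>0$. Lemmas 4 and 1(a) and the Borel–Cantelli lemma show that, with probability one, $\operatorname{dist}(X_j,S)\to0$ and the deviations within blocks tend to zero. Hence $x_n$ converges to one point of $S$.

Let $0<t\le1$ and $t<\min(2a\lambda,a\gamma)$, and fix $c\in(t,2a\lambda)$. Choose a $C^2$ function $V$ with these properties:

- $V\asymp\operatorname{dist}(\cdot,S)^2$ on $D$;
- $V$ is constant outside a compact subset of $\operatorname{int}D$;
- near each $\Theta\in S$, $V$ is a quadratic Lyapunov function with $V'f\le-cV$.

Then $V\circ\Pi=V$. Taylor's formula gives, for some $\delta>0$,
$$EV(x_{n+1})\le\Big(1-\frac cn\Big)EV(x_n)+\frac C{n^2}+\frac Cn\,P(\operatorname{dist}(x_n,S)>\delta).$$
Since $(p-d)/2>1$, Lemma 4 bounds the last probability by $Cn^{-t}$. Chung's lemma gives $b_n=O(n^{-t})$, which proves (ii).

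*Part (iii).* We may now take $t=1$ above, so $b_n=O(1/n)$. Lemma 4 gives $P(\operatorname{dist}(x_n,S)>\delta)=o(1/n)$ for every $\delta>0$. It follows that $E\operatorname{dist}(x_n,S)^3=o(1/n)$.

Fix $\Theta\in S$ and put $A=-aM'(\Theta)$. Let $\xi$ be a smooth function equal to one near $\Theta$, supported in a small ball in $\operatorname{int}D$ that contains no other point of $S$. Put
$$V(x)=\xi(x)(x-\Theta)(x-\Theta)^T .$$
Again $V\circ\Pi=V$, and on $D$,
$$V'f=AV+VA^T+O(\operatorname{dist}(\cdot,S)^3).$$

Expand $V(x_{n+1})$ to second order. The squared errors are uniformly integrable, $W$ is continuous, and $x_n$ converges to a point of $S$. Hence the bounded sequence $Z_n=nEV(x_n)$ satisfies
$$Z_{n+1}=Z_n+\frac1n\Big(Z_n+AZ_n+Z_nA^T+a^2P(x_k\to\Theta)\,W(\Theta)+o(1)\Big).$$
Since $2a\lambda>1$, all eigenvalues of the operator $Z\mapsto Z+AZ+ZA^T$ have negative real parts. In an adapted norm, the distance $d_n$ of $Z_n$ from $P(x_k\to\Theta)V_\Theta$ therefore satisfies
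$$d_{n+1}\le(1-c/n)d_n+o(1/n),$$
so $d_n\to0$. Taking traces and summing over $\Theta\in S$ gives $\lim nb_n$, because the cut-offs change $b_n$ only by $o(1/n)$. ∎

## References

[1] H. Robbins, S. Monro: A stochastic approximation method, *Ann. Math. Statist.* 22 (1951), 400–407.

[2] K. L. Chung: On a stochastic approximation method, *Ann. Math. Statist.* 25 (1954), 463–483.

[3] V. Dupač: Notes on stochastic approximation methods, *Czechoslovak Math. J.* 8 (1958), 139–149.

[4] J. Sacks: Asymptotic distribution of stochastic approximation procedures, *Ann. Math. Statist.* 29 (1958), 373–405.

[5] L. Gerencsér: Rate of convergence of recursive estimators, *SIAM J. Control Optim.* 30 (1992), 1200–1227.

[6] V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, S. Meyn: The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning, arXiv:2110.14427.

[7] R. Pemantle: Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.* 18 (1990), 698–712.

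[8] M. Benaïm: Dynamics of stochastic approximation algorithms, *Lecture Notes in Math.* 1709 (1999), 1–68.

[9] P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher: On the almost sure convergence of stochastic gradient descent in non-convex problems, arXiv:2006.11144.

[10] Y. Bakhtin, H.-B. Chen: Long exit times near a repelling equilibrium, arXiv:1908.11840.

[11] R. Bowen, D. Ruelle: The ergodic theory of Axiom A flows, *Invent. Math.* 29 (1975), 181–202.

[12] L.-S. Young: Some large deviation results for dynamical systems, *Trans. Amer. Math. Soc.* 318 (1990), 525–543.

[13] Y. Kifer: Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states, *Israel J. Math.* 70 (1990), 1–47.

[14] R. Mañé: Characterizations of AS diffeomorphisms, *Lecture Notes in Math.* 597 (1977), 389–394.

[15] R. J. Sacker, G. R. Sell: Existence of dichotomies and invariant splittings for linear differential systems I, *J. Differential Equations* 15 (1974), 429–458.

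[16] P. Walters: *An Introduction to Ergodic Theory*, Springer, 1982.

[17] L. Barreira, Ya. Pesin: *Nonuniform Hyperbolicity*, Cambridge University Press, 2007.

[18] A. Katok: Lyapunov exponents, entropy and periodic orbits for diffeomorphisms, *Publ. Math. IHÉS* 51 (1980), 137–173.
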